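\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}

\title{\LARGE \bf Information disclosure with private preferences:\\ equilibrium structure and existence without derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A platform that cannot show all of its content must choose what to show from coarse feedback. Vasconcelos and C\^amara modeled this as a game with a common quadratic loss. A user sends one of $n$ messages about a private preference with an atomless prior, and the platform then reveals one of two independent sources with symmetric, fully supported densities. They gave sufficient conditions for a Bayesian Nash Equilibrium and showed that the best weighted-quadratic disclosure policy is part of one. We give a short, self-contained proof of both results under the same assumptions. A change of variable makes the cost of the disclosure decision proportional to the difference of two numbers, one known to each agent. Both best responses follow by averaging this identity, and nothing is differentiated.
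\end{abstract}

\section{Introduction}

Content platforms learn what their users want through a few buttons, and they can answer with only a small part of the material they hold. Even when the two sides share an objective, each must decide how to use a narrow channel without knowing what the other knows.

Such an exchange combines verifiable disclosure \cite{Milgrom} with cheap talk \cite{CS}. Building on the scheduling problem of \cite{VM}, Vasconcelos and C\^amara \cite{VC} studied the case of two independent symmetric sources and a user who privately weights the two squared estimation errors. Their main result has two parts. The structure theorem gives conditions under which an interval partition of the preferences and a weighted-quadratic disclosure policy form an equilibrium. The existence theorem says that the weights chosen by a social planner are equilibrium weights.

The proof in \cite{VC} is the only one we know of. It differentiates two truncated second moments, relates their derivatives, and deduces that the expected loss is quasi-convex. This yields the user's thresholds, whose existence and uniqueness are stated with the proof omitted. Finally, the planner's objective is differentiated, including its moving limits of integration.

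We replace these calculations by one algebraic identity. If $A$ and $B$ are the squared deviations of the sources from their means and $\theta$ is the preference, then revealing the first source instead of the second changes the loss by
\[
(1-\theta)B-\theta A=(A+B)\Big(\frac{B}{A+B}-\theta\Big).
\]
The agents are therefore trying to decide which of two numbers in $[0,1]$ is larger. Averaging over $\theta$ gives the platform's best response. Averaging over the sources gives the user's, with explicit thresholds. Under the assumptions of \cite{VC}, recalled in Section~II, this proves both theorems using only elementary integration and compactness.

Several ingredients have earlier sources. From \cite{VC} we keep the symmetry argument for the estimator, the use of compactness, and the idea of relocating a redundant weight. Our comparison of the weights with the cell means is Lloyd's centroid step \cite{Lloyd}, in the form familiar from Bregman clustering \cite{Banerjee}. J\"ager, Metzger, and Riedel \cite{JMR} relate optimal quantizers to equilibria of common-interest cheap talk, and advice tailored to the average client of a segment appears in \cite{CMS}. The integral formula in Lemma~\ref{lem:loss} is an instance of the mixture representation of proper scoring rules \cite{SAM,Schervish}.

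The closest relatives of the resulting equilibrium conditions are the mutually centered thresholds of Blumrosen, Nisan, and Segal \cite{BNS} for auctions, the dual expectations of Lyu, Suen, and Zhang \cite{LSZ} for information design, and the quantized priors of Varshney and Varshney \cite{VV}. The analysis in \cite{LSZ} works with the curvature of a twice continuously differentiable value function, and that in \cite{VV} with derivatives of error probabilities. Our contribution is to read the corresponding measure directly off the sources, so that no convexity or smoothness has to be established first. No result from these papers is used as a step in the proof.

Section~II recalls the game, and Section~III contains the proof. Section~IV solves an example exactly, and Section~V concludes.

\section{Problem setup}

The model is that of \cite{VC}. A platform observes two sources $X_1$ and $X_2$, and a receiver (the user) observes a preference $\Theta\in[0,1]$. The three variables are independent. Each $X_i$ has a density with full support on $\mathbb{R}$ that is symmetric about its mean $\mu_i$. The law of $\Theta$ has no atoms; its support need not be all of $[0,1]$.

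\subsection{Communication constraints}

The receiver may send one message from $[n]=\{1,\dots,n\}$. The platform may reveal exactly one source. Both channels are noiseless.

\subsection{Game sequence}

First the receiver sends $M=\psi(\Theta)$. Next the platform selects $S=\gamma(M,X_1,X_2)\in\{1,2\}$ and transmits $Y=(S,X_S)$. Finally the receiver forms the estimates $(\hat X_1,\hat X_2)=\eta(Y,M)$.

\subsection{Agents' loss function}

Both agents incur the loss
\[
\Theta(X_1-\hat X_1)^2+(1-\Theta)(X_2-\hat X_2)^2 .
\]
Given the policies, let $\mathcal{J}_R(m\mid\theta)$ be its expectation when a receiver of type $\theta$ sends $m$. Let $\mathcal{J}_P(s\mid m,x_1,x_2)$ be its expectation when the platform has observed $(m,x_1,x_2)$ and selects $s$.

\subsection{Solution concept}

\begin{definition}
A triple $(\psi,\gamma,\eta)$ is a \textit{Bayesian Nash Equilibrium} (BNE) if:
\begin{enumerate}
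\item $\psi(\theta)$ minimizes $\mathcal{J}_R(\cdot\mid\theta)$ for every $\theta$;
\item $\gamma(m,x_1,x_2)$ minimizes $\mathcal{J}_P(\cdot\mid m,x_1,x_2)$ for every $(m,x_1,x_2)$;
\item $\eta$ returns the receiver's posterior means, with beliefs given by Bayes's rule wherever it applies.
\end{enumerate}
\end{definition}

\vspace{5pt}

\begin{definition}
The \textit{weighted-quadratic disclosure} (WQD) policy with weights $\bar w=(w_1,\dots,w_n)\in[0,1]^n$ answers message $m$ by revealing source 1 if
\[
w_m(x_1-\mu_1)^2>(1-w_m)(x_2-\mu_2)^2,
\]
and source 2 otherwise.
\end{definition}

\vspace{5pt}

\begin{definition}
A \textit{monotone partition preference disclosure} (MPPD) policy has thresholds $0=\theta_0<\theta_1<\dots<\theta_n=1$ and sends $m$ on the cell $(\theta_{m-1},\theta_m)$. A type located at a threshold sends the message of an adjacent cell.
\end{definition}

\section{Main Result}

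Theorems~\ref{thm:structure} and~\ref{thm:existence} below are Theorems 1 and 2 of \cite{VC}. We begin with the estimator.

\vspace{5pt}

\begin{proposition}\label{prop:eta}
Under any WQD policy, condition 3 of a BNE is satisfied by\footnote{The two means are interchanged in the display of \cite[Prop.~1]{VC}. The proof given there yields the formula used here.}
\[
\eta^\star(y,m)=\begin{cases}(x_1,\mu_2),& y=(1,x_1),\\ (\mu_1,x_2),& y=(2,x_2).\end{cases}
\]
\end{proposition}

\vspace{5pt}

\begin{proof}
Let $j\neq i$. Given $m$ and $X_i=x_i$, the source $X_j$ has its prior law, and the event $S=i$ depends only on $|X_j-\mu_j|$. Conditioning on this event preserves symmetry about $\mu_j$, so the posterior mean is $\mu_j$. If the event is null, let the receiver keep the prior on $X_j$.
\end{proof}

\vspace{5pt}

From now on the receiver uses $\eta^\star$. Write $L(w\mid\theta)$ for the expected loss of type $\theta$ when the platform applies the weight $w$. Like the loss itself, it is affine in $\theta$. We first take the variances to be finite, as the calculations in \cite{VC} do. Remark~\ref{rem:variance} shows that the same proof works without this.

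\subsection{An Identity for the Expected Loss Function}

Let $A=(X_1-\mu_1)^2$ and $B=(X_2-\mu_2)^2$, and put
\[
Z=A+B,\qquad T=B/Z\in[0,1],
\]
with $T=1$ when $Z=0$. The weight $w$ reveals source 1 exactly when $T<w$. Revealing source 2 costs $\theta A$, whereas revealing source 1 costs
\begin{equation}\label{eq:key}
(1-\theta)B=\theta A+Z(T-\theta).
\end{equation}

Define a finite measure on $[0,1]$ by
\[
\nu(I)=\E\big[Z\,\ind(T\in I)\big].
\]
Each level set of $T$ lies in two lines of the $(x_1,x_2)$-plane, so neither $T$ nor $\nu$ has atoms. For $0\le u<v\le1$, the set $\{u<T<v\}$ is open and nonempty, so full support gives $\nu([u,v])>0$.

\vspace{5pt}

\begin{lemma}\label{lem:loss}
With finite variances, for all $u,v,\theta\in[0,1]$,
\begin{equation}\label{eq:diff}
L(v\mid\theta)-L(u\mid\theta)=\int_u^v(\tau-\theta)\,\nu(d\tau),
\end{equation}
where $\int_u^v=-\int_v^u$ if $v<u$. In particular, $L$ is continuous and
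\begin{equation}\label{eq:strict}
L(w\mid\theta)>L(\theta\mid\theta)\quad\text{whenever } w\neq\theta .
\end{equation}
\end{lemma}

\vspace{5pt}

\begin{proof}
By \eqref{eq:key}, the realized loss under the weight $w$ is $\theta A+Z(T-\theta)\ind(T<w)$. Its expectation is
\[
L(w\mid\theta)=\theta\,\E[A]+\int_0^w(\tau-\theta)\,\nu(d\tau).
\]
This gives \eqref{eq:diff}, and also continuity, since $\nu$ has no atoms. For $u=\theta$ and $v=w$, the right side of \eqref{eq:diff} is the integral of $|\tau-\theta|$ over the interval between $\theta$ and $w$, which is positive.
\end{proof}

\subsection{Structural Results}

The receiver's thresholds are the $\nu$-means of the intervals between consecutive weights.

\vspace{5pt}

\begin{lemma}\label{lem:receiver}
Let $0<w_1<\dots<w_n<1$. Put $t_0=0$, $t_n=1$ and, for $1\le k<n$,
\[
t_k=\frac{1}{\nu([w_k,w_{k+1}])}\int_{w_k}^{w_{k+1}}\tau\,\nu(d\tau)\ \in(w_k,w_{k+1}).
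\]
For $1\le k<n$, the only type indifferent between $w_k$ and $w_{k+1}$ is $t_k$. A message $m$ minimizes $L(w_m\mid\theta)$ if and only if $\theta\in[t_{m-1},t_m]$.
\end{lemma}

\vspace{5pt}

\begin{proof}
By \eqref{eq:diff},
\[
L(w_{k+1}\mid\theta)-L(w_k\mid\theta)=\nu([w_k,w_{k+1}])\,(t_k-\theta),
\]
which proves the first claim. If $\theta\in[t_{m-1},t_m]$, these increments are nonpositive for $k<m$ and nonnegative for $k\ge m$, so $m$ is optimal. If $\theta<t_{m-1}$, then $m-1$ is strictly better than $m$. If $\theta>t_m$, then $m+1$ is.
\end{proof}

\vspace{5pt}

\begin{theorem}[Structure]\label{thm:structure}
In the game of Section~II, let $\psi$ be an MPPD policy with thresholds $\theta_0,\dots,\theta_n$, and let $\gamma$ be the WQD policy with weights $\bar w$. Then $(\psi,\gamma,\eta^\star)$ is a BNE if
\begin{align}
&L(w_m\mid\theta_m)=L(w_{m+1}\mid\theta_m), && 1\le m<n, \tag{C1}\\
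&w_m=\E[\Theta\mid\theta_{m-1}<\Theta<\theta_m], && m\in[n]. \tag{C2}
\end{align}
Here C2 presupposes that each cell has positive probability.
\end{theorem}

\vspace{5pt}

\begin{proof}
By C2, $\theta_{m-1}<w_m<\theta_m$, so Lemma~\ref{lem:receiver} applies. By C1, $\theta_m=t_m$, so every type sends an optimal message. For the platform, \eqref{eq:key}, independence, and C2 give
\begin{multline*}
\mathcal{J}_P(1\mid m,X_1,X_2)-\mathcal{J}_P(2\mid m,X_1,X_2)\\
=Z\big(T-\E[\Theta\mid M=m]\big)=Z(T-w_m).
\end{multline*}
Revealing source 1 exactly when $T<w_m$ is thus optimal at every realization. Proposition~\ref{prop:eta} supplies the last condition.
\end{proof}

\subsection{Existence Result}

The social planner chooses WQD weights, after which each type sends its preferred message. The \textit{ex ante} loss is
\[
\mathcal{L}(\bar w)=\E\Big[\min_{m\in[n]}L(w_m\mid\Theta)\Big].
\]

\begin{theorem}[Existence]\label{thm:existence}
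In the game of Section~II, $\mathcal{L}$ attains its minimum on $[0,1]^n$, and for every minimizer $\bar w$ there is a BNE in which the platform uses the WQD policy with weights $\bar w$. After relabeling the messages, $0<w_1<\dots<w_n<1$, and the receiver's policy is an MPPD policy satisfying C1 and C2.
\end{theorem}

\vspace{5pt}

\begin{proof}
Since $L$ is continuous on $[0,1]^2$, the function $\mathcal{L}$ is continuous and has a minimizer. Take any minimizer $\bar w$, labeled in nondecreasing order. Let $\psi(\theta)$ be the smallest $m$ that minimizes $L(w_m\mid\theta)$, and put $M=\psi(\Theta)$ and $p_m=\Prob(M=m)$.

Suppose that $p_m=0$. An atomless law has infinite support, so the support of $\Theta$ contains a point $v\in(0,1)$ that is not a weight. By \eqref{eq:strict} and continuity in $\theta$, all types near $v$ strictly prefer $v$ to every $w_k$. Replacing $w_m$ by $v$ then helps a set of types of positive probability and harms at most a null set, contradicting minimality. Hence every $p_m$ is positive.

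Let $b_m=\E[\Theta\mid M=m]\in(0,1)$. Because $L$ is affine in $\theta$,
\begin{multline*}
\sum_m p_mL(w_m\mid b_m)=\mathcal{L}(\bar w)\le\mathcal{L}(\bar b)\\
\le\E\big[L(b_M\mid\Theta)\big]=\sum_m p_mL(b_m\mid b_m).
\end{multline*}
By \eqref{eq:strict}, this forces $\bar w=\bar b$.

The weights are distinct, since $\psi$ would never select the second copy of a repeated weight. By Lemma~\ref{lem:receiver}, $\psi$ is an MPPD policy satisfying C1. Its thresholds have probability zero, so $\bar w=\bar b$ is C2. Theorem~\ref{thm:structure} completes the proof.
\end{proof}

\vspace{5pt}

\begin{remark}[Infinite variances]\label{rem:variance}
Suppose only that the means exist, and allow $L$ to take the value $+\infty$. Fix $0<u<1$. On $\{T<u\}$ we have $B^2\le ABu/(1-u)$, and on $\{T\ge u\}$ we have $A^2\le AB(1-u)/u$. The realized loss under the weight $u$ is therefore at most $\sqrt{AB/(u(1-u))}$, which is integrable by independence.

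Subtracting the realized losses before taking expectations now proves \eqref{eq:diff} for $u\in(0,1)$ and $v,\theta\in[0,1]$. The case $\theta=0$ shows that $\nu$ is finite on compact subintervals of $(0,1)$. Thus Lemma~\ref{lem:receiver} and Theorem~\ref{thm:structure} are unaffected. Moreover, \eqref{eq:strict} holds for $0<\theta<1$, which is the only case we used.

In Theorem~\ref{thm:existence}, lower semicontinuity replaces continuity of $\mathcal{L}$. At any given $w$, the realized loss is almost surely continuous in the weight, because $\Prob(T=w)=0$. Fatou's lemma shows first that $L(\cdot\mid\theta)$, and then that $\mathcal{L}$, is lower semicontinuous. So $\mathcal{L}$ attains its minimum, which is finite by the bound above. On $0<\theta<1$, each $L(w\mid\cdot)$ is either affine or identically $+\infty$, and the rest of the proof applies as written.
\end{remark}

\section{Numerical Example}

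By Lemma~\ref{lem:receiver}, conditions C1 and C2 say that each interior term of the sequence
\[
0=\theta_0<w_1<\theta_1<\dots<w_n<\theta_n=1
\]
is the mean of the interval between its two neighbors. The mean is taken under the prior for a weight, and under $\nu$ for a threshold. This is the pattern found in \cite{BNS,LSZ}.

Let $\Theta$ be uniform, and let both sources have density $|x|e^{-x^2}$. Then $A$ and $B$ are independent unit exponentials, so $T$ is uniform and independent of $Z$. Hence $\nu(d\tau)=2\,d\tau$ and
\[
L(w\mid\theta)=\theta(1-\theta)+(w-\theta)^2 .
\]
Both means are midpoints, so the sequence is an arithmetic progression:
\[
\theta_m=\frac mn,\qquad w_m=\frac{2m-1}{2n}.
\]
This is the only solution of C1 and C2. By Theorem~\ref{thm:existence} it is the planner's optimum, and its loss is $\frac16+\frac1{12n^2}$. For $n=2$, the threshold is $1/2$, the weights are $1/4$ and $3/4$, and the loss is $3/16$.

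\section{Conclusions and Future work}

Once the estimator is fixed, the disclosure game of \cite{VC} is a comparison between the preference $\Theta$ and the statistic $T$. Identity \eqref{eq:key} gives both best responses, and one centroid comparison shows that the planner's weights form an equilibrium.

Symmetry of the sources entered only through Proposition~\ref{prop:eta}. For asymmetric or correlated sources, the best estimate of the hidden source can depend on the disclosure policy. It would be useful to know when a scalar statistic like $T$ still describes the equilibria in that setting.

\end{document}
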